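# A SHORT PROOF OF THE GENERALIZATION BOUND FOR THE AREA UNDER THE UPLIFT CURVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the generalization bound for the Area Under the Uplift Curve ($AUUC$) given in *Optimization of Treatment Assignment with Generalization Guarantees*. Its proof rests on a Talagrand-type inequality for dependent variables, obtained by the entropy method. We give a short proof that imports no concentration inequality. The central step, a few lines long, shows that one observation can be moved out of an exponential moment if its coefficient is slightly increased. Repeating this step gives Bousquet's inequality with its exact constants. The $AUUC$ bound follows, with the constants $5/2$, $5/4$ and $25/48$ lowered to $2$, $1$ and $1/3$.

## 1 INTRODUCTION

When a treatment helps only part of a population, a common policy is to score individuals and treat those ranked first. The scoring function is learned from a randomized trial and judged by its $AUUC$. Theorem 1 of (Anonymous), hereafter the source paper, bounds the expected $AUUC$ from below, uniformly over a class of scoring functions, in terms of a variance bound $r$ and local Rademacher complexities.

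The difficulty lies in the dependence on $r$. The bounded differences inequality ignores variances, so one needs a Bernstein-type bound for a supremum, with small constants. The source paper takes it from (Ralaivola & Amini (2015)). We prove it directly. Our contributions are as follows.

1. We derive the required concentration inequality from a second-moment estimate and Jensen's inequality (Sections 4.1 and 4.2).
2. We deduce the $AUUC$ bound, with smaller constants (Section 4.3).
3. We make explicit the conventions that the original statement leaves open (Section 3.3), and show by examples that they are needed (Section 5).

## 2 RELATED WORKS

### 2.1 Bounds for ranking and uplift

The **original proof** applies the ranking bound of (Ralaivola & Amini (2015)) in each arm of the trial, optimizes a free parameter, and takes a union bound. (Betlei et al. (2020)) treat an unnormalized $AUUC$ in the same way. The ranking bound itself combines the entropy method with the fractional covers of (Janson (2004)), which were brought to Rademacher analysis by (Usunier et al. (2005)). (Shao & Wu (2025)) extend it to several tasks.

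For bipartite ranking, the dependence between pairs can also be removed by **averaging over matchings** (Hoeffding (1963)), a device used for ranking in (Clémençon et al. (2008)). We use it too. Averaging followed by Bousquet's inequality is the shortest route to the theorem that we can assemble from the literature, but it leaves all the difficulty inside that inequality.

### 2.2 Concentration of suprema

Variance-dependent concentration for suprema is due to (Talagrand (1996)). The **entropy method** of (Ledoux (1996)) led, through (Massart (2000)) and (Rio (2002)), to the inequality of (Bousquet (2002)), which is our Lemma 2. Its standard proof uses tensorization of entropy, a modified logarithmic Sobolev inequality, a tailored calculus lemma, and the integration of a differential inequality for the Laplace transform. See (Boucheron et al. (2013), Chapter 12) or (Lerasle (2019), Section 3.2.2). Our proof needs none of these four steps.

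Among **other approaches**, (Panchenko (2003)) combines symmetrization with the convex distance inequality and obtains larger constants. The infimum-convolution method (Maurey (1991); Samson (2007)) is the closest to ours in spirit, since it also iterates a one-variable exponential inequality.

Several of our ingredients are borrowed. Inequality (6) is the usual step in the proof of the inequality of (Bennett (1962)). Estimate (7) is the one behind the known variance bound for suprema (Boucheron et al. (2013), Chapter 11). Changing one summand at a time under arbitrary offsets is familiar from the contraction principle (Ledoux & Talagrand (1991)), and multiplying conditional exponential moments is the martingale method (McDiarmid (1989)). What we have not seen elsewhere is the change of coefficient in Lemma 1, and the resulting proof of Lemma 2.

## 3 SETTING AND GENERALIZATION BOUND

### 3.1 Connection between AUUC and ranking loss

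An i.i.d. sample is split into a treatment group $S^T$ and a control group $S^C$, and the binary labels in $S^C$ are flipped. Group $g\in\{T,C\}$ then has $n_+^g$ positives and $n_-^g$ negatives. These counts must be nonzero for the ranking losses to be defined.

We condition throughout on all group memberships and labels. The features are then independent, with laws $\mathcal D_+^g$ and $\mathcal D_-^g$. A probability bound that holds under every such conditioning also holds after averaging over it.

For a positive $\mathbf x$ and a negative $\mathbf x'$, let $\ell_f(\mathbf x,\mathbf x')=\mathbb 1_{f(\mathbf x)<f(\mathbf x')}$. Ties may instead be counted as errors. Let $\hat R(f,S^g)$ be the average of $\ell_f$ over the $n_+^gn_-^g$ positive-negative pairs of $S^g$. With $\bar y_g$ the proportion of positives, put

$$\lambda_g=\bar y_g(1-\bar y_g),\qquad \alpha=\frac{2\lambda_T}{\lambda_T+\lambda_C},\qquad \beta=\frac{2\lambda_C}{\lambda_T+\lambda_C}.$$

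The source paper defines the empirical $AUUC$ as $(G_T-G_C)/(\lambda_T+\lambda_C)$. Here $G=\bar y\,(2AUL-1)$ is computed in each group with the original labels, and $AUL$ is the area under the lift curve. For $N$ individuals sorted by decreasing score, this curve linearly interpolates the points $(k/N,\ \text{fraction of the positives lying in the top }k)$. Ties are ordered in agreement with $\ell_f$.

We reprove the source paper's decomposition for completeness.

**Proposition 1.** $AUUC(f,S^T,S^C)=1-\alpha\hat R(f,S^T)-\beta\hat R(f,S^C)$.

*Proof.* Consider a sorted list with ranking loss $\hat R$. A positive at rank $k$ contributes $(N-k+\frac12)/(Nn_+)$ to $AUL$. The sum of $N-k$ over the positives counts the pairs whose upper member is positive, so it equals $\binom{n_+}{2}+n_+n_-(1-\hat R)$. Hence $AUL=\bar y/2+(1-\bar y)(1-\hat R)$, that is, $G=\bar y(1-\bar y)(1-2\hat R)$. Flipping the labels preserves $\bar y(1-\bar y)$ and turns $\hat R$ into $1-\hat R$. Therefore $G_T-G_C=\sum_g\lambda_g\big(1-2\hat R(f,S^g)\big)$. ∎

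### 3.2 Learning objective

Let $R^g(f)$ be the mean of $\ell_f$ under $\mathcal D_+^g\otimes\mathcal D_-^g$. As in Eq. 7 of the source paper, the quantity to be bounded is the expected value

$$AUUC(f)=1-\alpha R^T(f)-\beta R^C(f).\tag{1}$$

### 3.3 Rademacher generalization bound

Let $\mathcal F_r$ be a class of scoring functions whose losses $\ell_f$ have variance at most $r$ under $\mathcal D_+^g\otimes\mathcal D_-^g$, for both $g$. As usual, suprema over the class are assumed measurable.

A *matching* is a set of positive-negative pairs no two of which share an individual. Its pairs are therefore i.i.d. A *fractional cover* is a family of matchings $\mathcal C_j$ with weights $\omega_j\ge0$ such that every pair receives total weight $1$. For any such cover of group $g$, the local fractional Rademacher complexity is

$$\mathfrak R_g=\mathfrak R_g(\mathcal F_r)=\frac{2}{n_+^gn_-^g}\sum_j\omega_j\,\mathbb E\sup_{f\in\mathcal F_r}\sum_{\mathbf z\in\mathcal C_j}\sigma_{\mathbf z}\,\ell_f(\mathbf z),\tag{2}$$

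where the $\sigma_{\mathbf z}$ are independent uniform signs. Finally, let $n_g=\min(n_+^g,n_-^g)$.

**Theorem 1.** *For any $0<\delta<1$, with probability at least $1-\delta$, every $f\in\mathcal F_r$ satisfies*

$$AUUC(f)\ge1-\Big(\alpha\hat R(f,S^T)+\beta\hat R(f,S^C)\Big)-\mathfrak C_\delta-\frac{25}{48}\Big(\frac{\alpha}{n_T}+\frac{\beta}{n_C}\Big)\log\frac2\delta,\tag{3}$$

*where*

$$\mathfrak C_\delta=\alpha\mathfrak R_T+\beta\mathfrak R_C+\left(\frac{\frac52\sqrt{\mathfrak R_T}+\frac54\sqrt{2r}}{\sqrt{n_T}}\,\alpha+\frac{\frac52\sqrt{\mathfrak R_C}+\frac54\sqrt{2r}}{\sqrt{n_C}}\,\beta\right)\sqrt{\log\frac2\delta}.\tag{4}$$

*The same holds with $\frac52,\frac54,\frac{25}{48}$ replaced by $2,1,\frac13$.*

The source paper writes $n_+^g$ for $n_g$, regarding the positives as the smaller class. It also states the theorem without defining $\mathcal F_r$ or $\mathfrak R_g$. Section 5 shows that the smaller class must be used, that variance and complexity must refer to the losses, and that the factor $2$ in (2) cannot be dropped.

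## 4 PROPOSED PROOF

The only property of the loss used in this section, besides the variance bound, is $0\le\ell_f\le1$. For $s>0$, put

$$\psi=e^s-1-s,\qquad \mu=s+2\psi.\tag{5}$$

Taylor's formula gives, for all $x\le1$,

$$e^{sx}-1-sx=x^2\int_0^s(s-u)e^{ux}\,du\le\psi x^2.\tag{6}$$

In the next two lemmas, $\xi_f=\xi_f(\mathbf z)$ is any family of functions of a random variable $\mathbf z$ such that

$$|\xi_f|\le1,\qquad\mathbb E\xi_f=0,\qquad\mathbb E\xi_f^2\le r.$$

### 4.1 One observation

**Lemma 1.** *For every bounded family of real numbers $(b_f)$,*

$$\log\mathbb E\exp\sup_f\,(b_f+s\xi_f)\le r\psi+\mathbb E\sup_f\,(b_f+\mu\xi_f).$$

*Proof.* Adding a constant to all the $b_f$ shifts both sides equally, so assume $\sup_fb_f=0$. Let $D=\sup_f(b_f/s+\xi_f)$. For each $f$,

$$0\le1-D\le1-b_f/s-\xi_f,$$

so $\mathbb E(1-D)^2\le(1-b_f/s)^2+r$. Taking the infimum over $f$ gives $\mathbb E(1-D)^2\le1+r$, that is,

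$$\mathbb ED^2\le r+2\,\mathbb ED.\tag{7}$$

By $\log y\le y-1$, (6) and (7),

$$\log\mathbb Ee^{sD}\le s\,\mathbb ED+\psi\,\mathbb ED^2\le r\psi+\mu\,\mathbb ED.$$

Finally, $\mu D\le\sup_f(b_f+\mu\xi_f)$, because $\mu/s\ge1$ and $b_f\le0$. ∎

The term $2\,\mathbb ED$ in (7) depends on the offsets $b_f$, so it will be random when the offsets come from other observations. Raising the coefficient from $s$ to $\mu$ absorbs it. The remaining cost $r\psi$ is a constant and can simply be summed.

### 4.2 Independent observations

**Lemma 2 (Bousquet's inequality).** *Let $\mathbf z_1,\dots,\mathbf z_n$ be independent copies of $\mathbf z$, and let $Z=\sup_f\sum_{i=1}^n\xi_f(\mathbf z_i)$. Then*

$$\log\mathbb Ee^{sZ}\le nr\psi+\mu\,\mathbb EZ.$$

*Proof.* Write $\mathbb E_k$ for integration over $\mathbf z_k$ alone, and $\mathbb E_{>k}$ for integration over $\mathbf z_{k+1},\dots,\mathbf z_n$. For $0\le k\le n$, set

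$$W_k=\sup_f\Big(s\sum_{i\le k}\xi_f(\mathbf z_i)+\mu\sum_{i>k}\xi_f(\mathbf z_i)\Big),\qquad V_k=\mathbb E_{>k}W_k.$$

Thus $V_0=\mu\,\mathbb EZ$ and $V_n=sZ$.

The expressions for $W_k$ and $W_{k-1}$ differ only in the coefficient of $\xi_f(\mathbf z_k)$. With the other observations fixed, Lemma 1 says that $\mathbb E_k\exp(W_k-\mathbb E_kW_{k-1})\le e^{r\psi}$. Since $V_k-V_{k-1}=\mathbb E_{>k}(W_k-\mathbb E_kW_{k-1})$, Jensen's inequality and Fubini's theorem give

$$\mathbb E_k\,e^{V_k-V_{k-1}}\le\mathbb E_{>k}\,\mathbb E_k\exp(W_k-\mathbb E_kW_{k-1})\le e^{r\psi}.$$

As $V_{k-1}$ does not depend on $\mathbf z_k$, it follows that $\mathbb Ee^{V_k}\le e^{r\psi}\,\mathbb Ee^{V_{k-1}}$. Apply this for $k=1,\dots,n$. ∎

### 4.3 Proof of Theorem 1

The remaining steps are standard. Fix a group and drop the index $g$. Let $n\le m$ be the sizes of its two classes, and set

$$\Delta=\sup_{f\in\mathcal F_r}\big(R(f)-\hat R(f,S)\big).$$

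For a pair $\mathbf z\sim\mathcal D_+\otimes\mathcal D_-$, the functions $\xi_f(\mathbf z)=R(f)-\ell_f(\mathbf z)$ satisfy the assumptions above. Let $Z$ be as in Lemma 2.

**Symmetrization.** Let $a_k=\mathbb E\sup_f\sum_{i\le k}\xi_f(\mathbf z_i)$. With independent copies $\mathbf z_i'$, Jensen's inequality and the symmetry of each difference give

$$a_k\le\mathbb E\sup_f\sum_{i\le k}\sigma_i\big(\ell_f(\mathbf z_i')-\ell_f(\mathbf z_i)\big)\le2\,\mathbb E\sup_f\sum_{i\le k}\sigma_i\ell_f(\mathbf z_i).$$

An average of $n$ terms is the mean of the averages over its $k$-element subsets, so $a_k\ge ka_n/n$ for $k\le n$. Every matching has at most $n$ pairs, and $\sum_j\omega_j|\mathcal C_j|=nm$. Hence

$$\mathfrak R\ge\frac1{nm}\sum_j\omega_j\,a_{|\mathcal C_j|}\ge\frac{a_n}n=\frac{\mathbb EZ}n.\tag{8}$$

**Averaging over matchings.** For $j=1,\dots,m$, match the $i$-th member of the smaller class with member $i+j \pmod m$ of the larger class. These $m$ matchings partition the pairs, and each consists of $n$ independent pairs. Let $Z_j$ be the supremum over $f$ of the sum of $\xi_f$ along the $j$-th matching. Each $Z_j$ has the law of $Z$, and $n\Delta\le\frac1m\sum_jZ_j$. By convexity of the exponential, Lemma 2 and (8),

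$$\mathbb Ee^{sn\Delta}\le\mathbb Ee^{sZ}\le\exp(sn\mathfrak R+v\psi),\qquad\text{where } v=n(r+2\mathfrak R).$$

**Tail bound.** Let $t=\log(2/\delta)$. By Markov's inequality, with probability at least $1-\delta/2$,

$$n(\Delta-\mathfrak R)\le(t+v\psi)/s.$$

Choose $s$ by $1/s=1/3+\sqrt{v/(2t)}$. If $v=0$, the right side equals $t/3$. Otherwise $s<3$, and $k!\ge2\cdot3^{k-2}$ for $k\ge2$ gives $\psi\le s^2/(2(1-s/3))$. The right side is then at most

$$\frac ts+\frac{v}{2(1/s-1/3)}=\frac t3+\sqrt{2vt}.$$

In both cases,

$$\Delta\le\mathfrak R+\sqrt{\frac{2(r+2\mathfrak R)t}{n}}+\frac t{3n}\le\mathfrak R+\big(2\sqrt{\mathfrak R}+\sqrt{2r}\big)\sqrt{\frac tn}+\frac t{3n}.\tag{9}$$

With probability at least $1-\delta$, (9) holds in both groups. Multiply the two inequalities by $\alpha$ and $\beta$, add them, and use (1). This proves the theorem with the constants $2,1,\frac13$, and hence with the larger constants in (3) and (4). ∎

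## 5 NECESSITY OF THE CONVENTIONS

Proposition 2 of the source paper measures variance and complexity on the scores, and the definition of the complexity in (Betlei et al. (2020)) has no factor $2$. The following examples show that the bound for the $0/1$ loss fails under these readings. It can also fail if $n_g$ is replaced by the size of the larger class. In both examples the two groups have the same laws and counts, so $\alpha=\beta=1$.

**The complexity.** Let $\mathcal D_+$ and $\mathcal D_-$ be uniform on $[0,1]$ and $[2,3]$. For $\eta>0$, take all $\{0,\eta\}$-valued functions that agree with $\eta\mathbb 1_{[2,3]}$ outside a finite set. Each has loss $1$ almost surely, so $AUUC(f)=-1$ and we may take $r=0$. On any sample, however, some $f$ has empirical $AUUC$ equal to $1$. The gap is therefore $2$.

The losses along a matching can almost surely be chosen freely, so (2) gives $\mathfrak R_g=1$. As the counts grow, the penalty in Theorem 1 tends to $2$ and matches the gap. Without the factor $2$ in (2), it would tend to $1$. With scores or score differences in place of losses, its limit superior would be at most $4\eta$, which is too small when $\eta<1/2$.

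**The variance and the sample size.** Take the single function $f(x)=\eta x$, with $\mathcal D_+$ concentrated at $0$ and $\mathcal D_-$ uniform on $\{-1,1\}$. Then $\mathfrak R_g=0$ and the loss has variance $1/4$. The gap between empirical and expected $AUUC$ is a centered, rescaled binomial variable with variance $1/(2n_-)$.

If $r$ were the score variance, which is at most $\eta^2$, the penalty for $n_+=n_-$ would be $O(\eta n_-^{-1/2}+n_-^{-1})$. If instead $r=1/4$ but $n_g$ were replaced by $n_+$, the penalty would be $O(n_+^{-1/2})$. Take $n_-$ large, with $\eta$ small in the first case and $n_+/n_-$ large in the second. By the central limit theorem, the gap exceeds the penalty with probability close to $1/2$, so the bound fails for any fixed $\delta<1/2$.

## 6 CONCLUSION AND FUTURE WORKS

We proved the $AUUC$ generalization bound from first principles, with smaller constants. The work previously done by the entropy method is done by Lemma 1, applied once per observation. It would be interesting to know whether a similar change of coefficient gives a short proof of the lower-tail inequality of (Klein & Rio (2005)).

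## REFERENCES

Anonymous. Optimization of treatment assignment with generalization guarantees. Manuscript under double-blind review.

G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57, 1962.

A. Betlei, E. Diemert, and M.-R. Amini. Treatment targeting by AUUC maximization with generalization guarantees. arXiv:2012.09897, 2020.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

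S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24, 2004.

T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33, 2005.

M. Ledoux. On Talagrand's deviation inequalities for product measures. *ESAIM: Probability and Statistics*, 1, 1996.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

M. Lerasle. Lecture notes: Selected topics on robust statistical learning theory. arXiv:1908.10761, 2019.

P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability*, 28, 2000.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, 31, 2003.

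L. Ralaivola and M.-R. Amini. Entropy-based concentration inequalities for dependent variables. In *International Conference on Machine Learning*, 2015.

E. Rio. Une inégalité de Bennett pour les maxima de processus empiriques. *Annales de l'IHP Probabilités et Statistiques*, 38, 2002.

P.-M. Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. *Annales de l'IHP Probabilités et Statistiques*, 43, 2007.

X. Shao and G. Wu. Sharper risk bound for multi-task learning with multi-graph dependent data. arXiv:2502.18167, 2025.

M. Talagrand. New concentration inequalities in product spaces. *Inventiones Mathematicae*, 126, 1996.

N. Usunier, M.-R. Amini, and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. In *Advances in Neural Information Processing Systems*, 2005.
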